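# The entropy price of one time-step of mode delay for single-input plants over finite-state Markov channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless networked control over a finite-state Markov channel, the controller usually learns the mode of the actuation link one time-step late. We measure the price of this delay by the largest topological entropy of a single-input plant that can be stabilized in mean square. For every $N\ge3$ we construct an $N$-mode channel on which plants of spectral radius at most $R\ge4$ approach entropy $(N-1)\log R$ if the current mode is known, and cannot exceed $\log(16R)$ if it is delayed. The factor $N-1$ is the worst possible over ergodic $N$-mode channels, up to an additive constant that depends on the channel but not on $R$. With no restriction on the spectral radius, the ratio of the two entropies can still approach $N-2$ for $N\ge4$, even when all transition, delivery and loss probabilities are positive.

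## I. INTRODUCTION

Packet losses limit the instability that a wireless control loop can tolerate. For a single-input plant and Bernoulli losses of probability $p$, the topological entropy must be smaller than $\frac12\log(1/p)$ [2], [3]. Correlated losses are commonly described by a finite-state Markov channel, which turns the loop into a Markov jump linear system [4]. Two-state channels are studied in [5], [6].

On the actuation link, the channel mode is measured at the receiver and reaches the controller one step later. The linear quadratic problem with this information pattern is solved in [7], and stabilizability is characterized in [8]. Impicciatore, Zacchia Lun, Pepe and D'Innocenzo [1] add a lossy sensing link, whose mode is seen without delay. They show that their observer-based loop can be stabilized exactly when the plant is detectable with the current mode and stabilizable with the delayed mode. Later work treats a second estimator [9] and dropout compensation [10]. These results test a given plant. We are not aware of a result that says how much could be gained, in the worst case, by removing the delay.

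The closest earlier work is that of Ramnarayan, Ranade and Sahai [11], who found that advance knowledge of packet arrivals can substantially change the critical loss probability of a vector plant. The dual device is the finite loss history estimator of [12]. Our comparison is between much closer information patterns, since the delayed controller receives every announcement of the channel and misses only one opportunity to act on it. One might therefore expect the delay to cost about one unstable pole.

We show that it can cost all poles but one. In our channel, deliveries are $n-1$ or $n$ steps apart, and the mode at a delivery says which. This one bit permits deadbeat control of certain plants of order $n$ with arbitrarily large poles. If the bit arrives one step late, no stabilizable single-input plant has two poles of modulus above $8$. Our main result gives matching upper bounds on the price of the delay, in terms of the plant order, the prediction horizon of the channel, and its number of modes. The construction uses Newton's divided differences. The converse combines a martingale decomposition with the Blaschke product factorization familiar from limits on feedback performance, as in [13].

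Section II describes the model. Section III bounds the entropy through the prediction horizon, and Section IV presents the construction. Section V states the main result and its consequence for the separation principle of [1]. Sections VI and VII contain an example and conclusions. All proofs are in the appendix.

### A. Notation and preliminaries

An apostrophe denotes transposition, and $\rho(\cdot)$ is the spectral radius. The eigenvalues $\lambda_1(A),\lambda_2(A),\dots$ are listed with multiplicity, by nonincreasing modulus. The *topological entropy* of $A$ is

$$H(A)=\sum_{|\lambda_i(A)|>1}\log|\lambda_i(A)|.$$

The Hardy space $\mathcal H^2$ consists of the power series $D(z)=\sum_{k\ge0}D_kz^k$ with $\|D\|^2=\sum_k|D_k|^2<\infty$. We use two standard facts [14]. If $D\in\mathcal H^2$ vanishes at points $z_1,\dots,z_m$ of the open unit disk, counted with multiplicity, then $D=bG$ with $G\in\mathcal H^2$ and $\|G\|=\|D\|$. Here $b$ is the Blaschke product, and for $0<r<1$

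$$b(z)=\prod_{i=1}^m\frac{z-z_i}{1-\bar z_iz},\qquad \max_{|z|=r}|b(z)|\le\prod_{i=1}^m\frac{r+|z_i|}{1+r|z_i|}.\tag{1}$$

## II. NETWORKED CONTROL SYSTEM MODEL

A *channel* is a Markov chain $\theta_k$ on $N$ modes, with transition matrix $P=[p_{ij}]$, together with delivery probabilities $\hat\nu_i\in[0,1]$. Given the modes, the variables $\nu_k\in\{0,1\}$ are independent, and $\nu_k=1$ with probability $\hat\nu_{\theta_k}$. The channel is *ergodic* if $P$ is irreducible and aperiodic. The plant is

$$x_{k+1}=Ax_k+\nu_kBu_k,\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb R,\tag{2}$$

with $B\ne0$. Throughout, plants have a single input and arbitrary order $n_x$.

**Definition 1.** Let $d\in\{0,1\}$. The pair $(A,B)$ is *$d$-stabilizable* if there are gains $F_i$ such that $u_k=F_{\theta_{k-d}}x_k$ yields

$$\sum_{k\ge0}\mathbb E\|x_k\|^2<\infty\tag{3}$$

for every initial state $x_0$ and initial mode $\theta_{-d}$.

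The moments $\mathbb E[x_kx_k'\mathbf 1_{\{\theta_{k-d}=i\}}]$ evolve under a linear operator that depends continuously on the plant and the channel. Condition (3) holds exactly when this operator has spectral radius below one. On an ergodic channel, this is also the criterion for mean square stability under additive noise [4, Ch. 3], so we omit the noise. The case $d=1$ is the stabilizability notion of [1], [8].

The next fact is the dynamic programming argument of [7]. It shows that our impossibility results apply to all controllers with delayed mode information.

**Proposition 1.** *Suppose that for every $(x_0,\theta_{-1})$ some control law achieves (3), where $u_k$ is any function of $x_0$, of the modes and delivery outcomes before time $k$, and of randomness independent of the channel. Then $(A,B)$ is 1-stabilizable.*

*Proof:* See Appendix.

**Definition 2.** For $4\le R\le\infty$, the *stabilizable entropy* of a channel with mode delay $d$ is

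$$H_d(R)=\sup\{H(A):\ (A,B)\text{ is }d\text{-stabilizable},\ \rho(A)\le R\}.$$

The parameter $R$ is needed for channels with bounded loss bursts, over which every scalar plant can be stabilized.

## III. THE PREDICTION HORIZON

**Definition 3.** A channel has *horizon* $(h,\delta)$, with $h\ge0$ an integer and $\delta>0$, if

$$\mathbb P(\nu_{k+h+1}=0\mid\theta_k=i)\ge\delta\quad\text{for every mode }i.$$

Every ergodic channel with some $\hat\nu_i<1$ has a horizon, because a power of $P$ has positive entries. The horizon limits both the number of large poles and the total entropy.

**Proposition 2.** *Let $(A,B)$ be 0-stabilizable or 1-stabilizable over a channel with horizon $(h,\delta)$. Then:*

*(a) if $n_x>h$, then $|\lambda_{h+1}(A)|\le2^{h+1}/\sqrt\delta$;*

*(b) for every finite $R\ge4$,*

$$\prod_{1<|\lambda_i(A)|\le R}|\lambda_i(A)|\le\frac{(4R)^h}{\delta}.$$

*Proof:* See Appendix.

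## IV. THE JITTERED CHANNEL

Fix $n\ge2$. The channel $\mathcal J_n$ has $N=n+1$ modes. The two *success* modes $\mathsf s_{n-1},\mathsf s_n$ always deliver the packet. The *waiting* modes $\mathsf w_1,\dots,\mathsf w_{n-1}$ always lose it. The subscript is the number of steps until the next delivery:

- a mode with subscript $j\ge2$ moves to $\mathsf w_{j-1}$;
- a mode with subscript $1$ moves to $\mathsf s_{n-1}$ or $\mathsf s_n$, with probability $1/2$ each.

The gaps between deliveries are thus independent and uniform on $\{n-1,n\}$, and the channel is ergodic. At a delivery, the current mode reveals the next gap and the previous mode does not.

### A. Control with the current mode

**Theorem 1.** *Let $(A,B)$ be controllable, with characteristic polynomial*

$$\zeta^n+\alpha\zeta+\beta,\qquad\alpha\beta\ne0.\tag{4}$$

*Then there are gains such that, over $\mathcal J_n$, the law $u_k=F_{\theta_k}x_k$ brings every initial state to zero within $n$ deliveries. In particular, $(A,B)$ is 0-stabilizable.*

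*Proof:* See Appendix.

The trinomial makes $A^{-n}$ an affine function of $A^{-(n-1)}$. The state can then be written as a polynomial in one matrix, and each delivery lowers its degree, whichever gap follows.

### B. Control with the delayed mode

**Theorem 2.** *If a plant of any order is 1-stabilizable over $\mathcal J_n$, then at most one of its eigenvalues has modulus above $8$, and*

$$H(A)\le\log\big(16\max\{4,\rho(A)\}\big).\tag{5}$$

*Moreover, $\mathcal J_n$ has horizon $(n,1/4)$, and for every finite $R\ge4$*

$$\log R\le H_1(R)\le\log(16R),\qquad n\log R\le H_0(R)\le n\log(4R)+\log4.\tag{6}$$

*Proof:* See Appendix.

The bound (5) does not depend on $n$. Hence the ratio $H_0(R)/H_1(R)$ is unbounded over these channels already for $R=4$.

## V. THE PRICE OF THE DELAY

We can now state the main result.

**Theorem 3.** *Consider an ergodic channel with $N\ge2$ modes, and let $4\le R\le\infty$.*

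*(i) Every 0-stabilizable plant with $\rho(A)\le R$ satisfies $H(A)\le n_xH_1(R)$.*

*(ii) If the channel has horizon $(h,\delta)$, then*

$$H_0(R)\le h\,H_1(R)+h\log16+\log(1/\delta).$$

*(iii) There is a constant $c$, depending only on the channel, such that for all finite $R\ge4$*

$$H_0(R)\le(N-1)H_1(R)+c.$$

*For every $n\ge2$, on $\mathcal J_n$ with $n_x=h=N-1=n$, none of the three factors can be lowered, even if an arbitrary constant independent of $R$ is added.*

*Proof:* See Appendix.

Because $c$ depends on the channel, part (iii) is informative only when $H_0(R)$ is unbounded in $R$. Parts (i) and (ii) have no such limitation.

The next result shows that the gap needs neither zero probabilities nor a restriction on the spectral radius.

**Theorem 4.** *For every $n\ge2$ and $\varepsilon>0$, there is a nonempty open set of channels with $n+2$ modes, with all $p_{ij}$ and $\hat\nu_i$ in $(0,1)$, on which*

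$$0<H_1(\infty)<\infty\qquad\text{and}\qquad H_0(\infty)>(n-\varepsilon)H_1(\infty).$$

*Proof:* See Appendix.

Finally, consider the double-sided setting of [1]. A scalar measurement $y_k=\gamma_kLx_k$ crosses an independent sensing channel, with modes $\eta_k$ and delivery variables $\gamma_k$. The observer of [1] is

$$\tilde x_{k+1}=A\tilde x_k+\nu_kBu_k-M_{\eta_k}(y_k-\gamma_kL\tilde x_k).\tag{7}$$

**Corollary 1.** *Let the actuation channel be $\mathcal J_n$, and let the sensing channel be its time reversal. Let $(A,B,L)$ be controllable and observable, with characteristic polynomial (4) and $|\beta|>16\max\{4,\rho(A)\}$. Then:*

*(i) for suitable gains, (7) with $u_k=F_{\theta_k}\tilde x_k$ gives $\tilde x_k=x_k$ for $k\ge n^2$, and $x_k=0$ for $k\ge2n^2$;*

*(ii) no controller that sees the actuation mode one step late achieves (3) from all initial conditions, even with perfect state measurements.*

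*Proof:* See Appendix.

**Remark 1.** The two links in Corollary 1 have the same stationary loss process. The plant satisfies the detectability condition in the separation principle [1, Theorem 3]. It fails the stabilizability condition solely because of the delay.

## VI. NUMERICAL EXAMPLE

Take $n=3$ and order the modes as $\mathsf s_3,\mathsf s_2,\mathsf w_2,\mathsf w_1$. Then

$$P=\begin{bmatrix}0&0&1&0\\0&0&0&1\\0&0&0&1\\ \frac12&\frac12&0&0\end{bmatrix},\qquad\hat\nu=[1,1,0,0].$$

Let $A=\operatorname{diag}(10,20,-30)$ and $B=[1,1,1]'$. The characteristic polynomial is $\zeta^3-700\zeta+6000$. The proof of Theorem 1 gives

$$F_{\mathsf s_2}=\Big[-\tfrac5{12},\ \tfrac{64}3,\ \tfrac{243}4\Big],\qquad F_{\mathsf s_3}=\Big[\tfrac5{98},\ -\tfrac{256}{49},\ \tfrac{2187}{98}\Big].$$

With the current mode, the state is zero after three deliveries. With the delayed mode, Theorem 2 shows that no two of the three coordinates can be stabilized together.

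Large poles are not essential. For $n=100$, $\beta=-1.05^{100}$ and small $\alpha\ne0$, all poles have modulus close to $1.05$, while $|\beta|>131>64$. This plant is deadbeat controllable with the current mode and violates (5).

## VII. CONCLUSION

For single-input plants, one step of mode delay can divide the stabilizable entropy by an arbitrarily large factor. As the admissible spectral radius grows, the worst factor over ergodic channels with $N\ge3$ modes is exactly $N-1$.

Our examples have trinomial characteristic polynomials. Their stabilizability persists under small perturbations, but we make no claim about typical plants or about the size of the transients. For $H_0(\infty)/H_1(\infty)$ we obtain values approaching $N-2$. Whether this ratio is bounded by a function of $N$ alone remains open.

## APPENDIX

*Proof of Proposition 1.* Set $X^0_l=0$ and define $X_l^{t+1}$ by

$$x'X_l^{t+1}x=\|x\|^2+\min_u\sum_ip_{li}\Big[\hat\nu_i(Ax+Bu)'X_i^t(Ax+Bu)+(1-\hat\nu_i)(Ax)'X_i^t(Ax)\Big].$$

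By dynamic programming, $x_0'X^t_{\theta_{-1}}x_0$ is the least value of $\sum_{k<t}\mathbb E\|x_k\|^2$ over the laws in the statement. The matrices $X_l^t$ are therefore nondecreasing in $t$ and bounded. They converge to matrices $X_l\succeq I$.

For each $l$, either the minimized expression does not depend on $u$, or its coefficient of $u^2$ stays bounded away from zero for $t\ge1$. Hence the limits satisfy the same equation, with a linear minimizer $u=F_lx$. Under these gains, $V_k=x_k'X_{\theta_{k-1}}x_k$ satisfies $\mathbb EV_{k+1}=\mathbb EV_k-\mathbb E\|x_k\|^2$. Summing gives (3). ∎

We need two auxiliary results. The first is stated for a general filtration, because Theorem 2 uses one that does not contain the current mode.

**Lemma 1.** *Let $(\mathcal G_k)_{k\ge0}$ be a filtration with $\mathbb P(\nu_{k+h+1}=0\mid\mathcal G_k)\ge\delta>0$ for all $k\ge0$. Suppose that for every $\bar x\in\mathbb R^{n_x}$ there is an adapted sequence $(f_k)_{k>h}$, with $f_k=\nu_kf_k$, such that the solution of*

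$$x_{h+1}=\bar x,\qquad x_{k+1}=Ax_k+Bf_k$$

*satisfies $\sum_k\mathbb E\|x_k\|^2<\infty$. Then (a) and (b) of Proposition 2 hold.*

*Proof.* We may assume $\rho(A)>1$. Let $\lambda$ be an eigenvalue with $|\lambda|>1$. No left eigenvector for $\lambda$ annihilates $B$, since otherwise the corresponding component of $x_k$ would diverge for some $\bar x$. As $B$ is a single column, $\lambda$ has one Jordan block, and this block is controllable. Hence $(I-zA)^{-1}B$ has a pole at $1/\lambda$ whose order is the multiplicity of $\lambda$.

Choose $\bar x$ with $A^k\bar x\not\to0$, and put $f_k=0$, $x_k=0$ for $k\le h$. The energy $E=\sum_k\mathbb Ef_k^2$ is positive. It is finite because $Bf_k=x_{k+1}-Ax_k$ for $k>h$.

For $t\ge1$, let $\Delta_t=\mathbb E[\,\cdot\mid\mathcal G_t]-\mathbb E[\,\cdot\mid\mathcal G_{t-1}]$, and set

$$D_t(z)=\sum_k(\Delta_tf_k)z^k,\qquad\Xi_t(z)=\sum_k(\Delta_tx_k)z^k.$$

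Almost surely, both series have square-summable coefficients. Orthogonality of martingale differences gives $\sum_t\mathbb E\|D_t\|^2\le E$.

Since $\Delta_t$ annihilates the constant $\bar x$, we have

$$\Xi_t(z)=z(I-zA)^{-1}B\,D_t(z).$$

The left side is analytic in the unit disk. Thus $D_t$ vanishes at $1/\lambda$, with multiplicity, for every eigenvalue with $|\lambda|>1$. Adaptedness also gives $\Delta_tf_k=0$ for $k<t$.

Let $\Lambda$ be any sub-multiset of these eigenvalues, and let $b$ be the Blaschke product with zeros $1/\lambda$, $\lambda\in\Lambda$. Then $D_t=z^tbG_t$ with $\|G_t\|=\|D_t\|$. For $0<r<1$, write $b_r=\max_{|z|=r}|b(z)|$. Parseval's identity on $|z|=r$ yields

$$\sum_{j=0}^h(\Delta_tf_{t+j})^2\le r^{-2h}\sum_{j\ge0}r^{2j}(\Delta_tf_{t+j})^2\le r^{-2h}b_r^2\|D_t\|^2.\tag{8}$$

On the other hand, $f_k=\nu_kf_k$ and the Cauchy–Schwarz inequality give, for $k>h$,

$$\mathbb E[f_k\mid\mathcal G_{k-h-1}]^2\le(1-\delta)\,\mathbb E[f_k^2\mid\mathcal G_{k-h-1}].$$

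Summing over $k$ and using (8), we obtain

$$\delta E\le\sum_{k>h}\mathbb E\big(f_k-\mathbb E[f_k\mid\mathcal G_{k-h-1}]\big)^2=\sum_{t\ge1}\sum_{j=0}^h\mathbb E(\Delta_tf_{t+j})^2\le r^{-2h}b_r^2E.$$

By (1), it follows that

$$r^h\sqrt\delta\le\prod_{\lambda\in\Lambda}\frac{r+|\lambda|^{-1}}{1+r|\lambda|^{-1}}.\tag{9}$$

For (a), assume $|\lambda_{h+1}|>1$, and take $\Lambda=\{\lambda_1,\dots,\lambda_{h+1}\}$ and $r=1/|\lambda_{h+1}|$. Each factor in (9) is at most $2r$. Hence $r\ge\sqrt\delta/2^{h+1}$.

For (b), let $\Lambda$ consist of the eigenvalues with $1<|\lambda|\le R$. Put $r=1/R$, $s=\log R$ and $H_\Lambda=\sum_{\lambda\in\Lambda}\log|\lambda|$. The negative logarithm of the factor of $\lambda$ in (9) is $\varphi(\log|\lambda|)$, where

$$\varphi(t)=\log\cosh\frac{s+t}2-\log\cosh\frac{s-t}2.$$

This function is concave on $[0,s]$, with $\varphi(0)=0$ and $\varphi(s)\ge s-\log2$. Therefore

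$$\Big(1-\frac{\log2}s\Big)H_\Lambda\le hs+\tfrac12\log(1/\delta).$$

The number $y=(\log2)/s$ is at most $1/2$, so $(1-y)^{-1}\le1+2y\le2$. Thus $H_\Lambda\le hs+2h\log2+\log(1/\delta)$, which is (b). ∎

**Lemma 2.** *Let the modes of a channel $(\tilde P,\tilde\nu)$ be a subset of those of $(P,\hat\nu)$. Suppose that, for some $\kappa\in(0,1]$ and all $i,j$ in this subset,*

$$p_{ij}\ge\kappa\tilde p_{ij},\qquad\hat\nu_i\ge\kappa\tilde\nu_i,\qquad1-\hat\nu_i\ge\kappa(1-\tilde\nu_i).$$

*If $(A,B)$ is $d$-stabilizable over $(P,\hat\nu)$, then $(\kappa A,\kappa B)$ is $d$-stabilizable over $(\tilde P,\tilde\nu)$.*

*Proof.* Keep the same gains. Along a given channel history, the scaled plant has state $\kappa^kx_k$. The history that determines $x_k$ involves at most $k$ transitions and $k$ delivery outcomes. Its probability under $(P,\hat\nu)$ is thus at least $\kappa^{2k}$ times its probability under $(\tilde P,\tilde\nu)$. Hence $\tilde{\mathbb E}\|\kappa^kx_k\|^2\le\mathbb E\|x_k\|^2$. ∎

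*Proof of Proposition 2.* Start the channel at time $0$ and the closed loop at time $h+1$. Apply Lemma 1 with $f_k=\nu_ku_k$ and $\mathcal G_k=\sigma(\theta_t,\nu_t:t\le k)$. ∎

*Proof of Theorem 1.* Since $\beta\ne0$, the matrix $A$ is invertible. Put $W=A^{-(n-1)}$. The Cayley–Hamilton theorem gives $I+\alpha W+\beta A^{-n}=0$. Hence, for $g\in\{n-1,n\}$,

$$A^{-g}=c_g(W-\omega_gI),\qquad(c_{n-1},\omega_{n-1})=(1,0),\quad(c_n,\omega_n)=\Big(-\frac\alpha\beta,-\frac1\alpha\Big).\tag{10}$$

The matrix $A^{-n}$ is a polynomial in $W$. So is its inverse $A^n$, and so is $A=WA^n$. Thus $(W,B)$ is controllable. Every $x$ therefore determines a unique polynomial $q_x$ of degree less than $n$, linear in $x$, with

$$Ax=q_x(W)B.$$

Define $F_{\mathsf s_g}x=-q_x(\omega_g)$, and take zero gains in the waiting modes.

Suppose $\theta_k=\mathsf s_g$, and write $q=q_{x_k}$. Then $x_{k+1}=(q(W)-q(\omega_g)I)B$, and the next delivery is at time $k+g$. By (10),

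$$Ax_{k+g}=A^gx_{k+1}=q^+(W)B,\qquad q^+(w)=\frac{q(w)-q(\omega_g)}{c_g(w-\omega_g)}.$$

If $q$ is constant, then $x_{k+1}=0$. Otherwise $\deg q^+=\deg q-1$. The state therefore vanishes immediately after the $n$-th delivery at the latest. Any $n^2$ consecutive steps contain $n$ deliveries, so (3) holds. ∎

*Proof of Theorem 2.* We use the following observation.

$(*)$ If the gaps following a delivery are independent and uniform, then the packet sent $o$ steps later, $1\le o\le n$, is lost with probability at least $1/4$.

Indeed, for $o<n$ it is lost if the first gap is $n$. For $o=n$ it is lost if the first two gaps are $n-1$ and $n$.

Let $(A,B)$ be 1-stabilizable. Start the channel with $\theta_0$ uniform on $\{\mathsf s_{n-1},\mathsf s_n\}$, start the closed loop at time $2$, and let $\mathcal G_k=\sigma(\nu_0,\dots,\nu_k)$.

A mode is determined by its own delivery outcome and the time to the next delivery. On the event $\nu_k=1$, the outcomes $\nu_0,\dots,\nu_k$ therefore determine $\theta_0,\dots,\theta_{k-1}$, and hence $u_k$. Consequently $f_k=\nu_ku_k$ is $\mathcal G_k$-measurable. This is the only step that uses the delay.

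Let $k-\ell$ be the last delivery time not exceeding $k$. If $\ell\le n-2$, the gaps following it are independent and uniform given $\mathcal G_k$, and $(*)$ applies with $o=\ell+2$. If $\ell=n-1$, there is a delivery at time $k+1$, and $(*)$ applies to it with $o=1$. In both cases

$$\mathbb P(\nu_{k+2}=0\mid\mathcal G_k)\ge1/4.$$

Lemma 1 with $h=1$ and $\delta=1/4$ now gives the bound $8$ on the second eigenvalue. With $R=\max\{4,\rho(A)\}$, it also gives (5).

Next, suppose that $\theta_k$ has subscript $j$. Applying $(*)$ to the delivery at time $k+j$, with $o=n+1-j$, shows that $\mathcal J_n$ has horizon $(n,1/4)$.

The upper bounds in (6) follow from (5) and Proposition 2(b). The scalar plant $A=R$, $B=1$, with $u_k=-Rx_k$, reaches zero at the first delivery. Hence $H_1(R)\ge\log R$.

Finally, fix $1<R_1<R$. Take $\beta=-R_1^n$, and take $\alpha\ne0$ so small that all roots of (4) have modulus in $(1,R)$. Theorem 1 gives $H_0(R)\ge\log|\beta|=n\log R_1$. Let $R_1\to R$. ∎

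*Proof of Theorem 3.* Sharpness follows from (6), and from the plants of order $n$ used to prove it, by letting $R\to\infty$.

*Parts (i) and (ii).* Let $(A,B)$ be 0-stabilizable with $\rho(A)\le R$. Until the first delivery, $x_k=A^kx_0$. Summing (3) over a basis of initial states gives, for every initial mode,

$$\sum_k\rho(A)^{2k}\,\mathbb P(\nu_0=\dots=\nu_{k-1}=0)<\infty.$$

This is the cost (3) of the scalar plant $(\rho(A),1)$ under the constant gain $-\rho(A)$, started at $x_0=1$. That plant is therefore 1-stabilizable, and $\log\max\{1,\rho(A)\}\le H_1(R)$. Part (i) follows. Part (ii) follows from Proposition 2(b), applied with the radius $\max\{4,\rho(A)\}\le4\max\{1,\rho(A)\}$.

*Part (iii).* Call $j$ a successor of $i$ if $p_{ij}>0$. Call a nonempty set $S$ of modes *live* if each of its modes has a successor in $S$. For a live set, define

$$C_0=\{i\in S:\hat\nu_i=1\},\qquad C_{j+1}=\{i\in S:\text{every successor of }i\text{ in }S\text{ lies in }C_j\}.$$

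Thus $i\in C_j$ means that mode $i$ guarantees a delivery $j$ steps later, provided that the chain stays in $S$. Put

$$m(S)=\max_{i\in S}\#\{j\ge1:i\in C_j\},\qquad m^*=\min_{S\text{ live}}m(S).$$

We show that $H_1(R)\ge m^*\log R$ and that, when $m^*$ is finite, $H_0(R)\le(N-1)m^*\log R+c$. Together these prove (iii).

*Step 1: a delayed controller for $m^*$ poles.* The lower bound is trivial if $m^*=0$. Otherwise fix an integer $m$ with $1\le m\le m^*$.

Remove the modes one at a time, numbering them $1,\dots,N$ in order of removal. Let $S_\ell$ be the set remaining just before the $\ell$-th removal.

- If $S_\ell$ is live, remove a mode that guarantees, relative to $S_\ell$, deliveries at a set $J_\ell$ of $m$ positive lags. Such a mode exists because $m(S_\ell)\ge m$.
- If $S_\ell$ is not live, remove a mode with no successor in $S_\ell$, and put $J_\ell=\{1,\dots,m\}$.

Then $S_\ell=\{\ell,\dots,N\}$. Let $T$ be the largest element of any $J_\ell$. If $\theta_t=\ell$ and $\theta_{t+1},\dots,\theta_{t+T}\ge\ell$, then packets are delivered at all times $t+j$ with $j\in J_\ell$. In the second case above, this holds vacuously.

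Let $A$ be diagonal with $m$ distinct entries in $(1,R]$, and let $B=[1,\dots,1]'$. Any $m$ vectors $A^aB$ with distinct exponents $a\ge0$ are independent. Indeed, by Descartes' rule of signs, a nonzero polynomial with at most $m$ terms has fewer than $m$ positive roots.

On learning $\theta_t=\ell$ at time $t+1$, a controller can therefore plan inputs at the times $t+j$, $j\in J_\ell$, that give $x_{t+T+1}=0$ if they are all delivered. Start such a plan from $\theta_{-1}$. Whenever the controller learns of a mode with a smaller number than the one that started the current plan, it starts a new plan from that mode. A plan that is not abandoned succeeds, and at most $N$ plans are started.

The state thus reaches zero in bounded time. By Proposition 1, $(A,B)$ is 1-stabilizable. Letting the entries of $A$ approach $R$ gives $H_1(R)\ge m\log R$. If $m^*=\infty$, then $H_1(R)=\infty$ and (iii) is proved. From now on, assume $m^*<\infty$.

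*Step 2: a live set with a short horizon.* Fix a live set $S$ with $m(S)=m^*$. Then $\sum_{j\ge1}|C_j|\le Nm^*$, so there is a least $h\ge0$ with $C_{h+1}=\emptyset$. We claim that

$$h\le(N-1)m^*.\tag{11}$$

Assume $h\ge1$, so that $m^*\ge1$. Since $S$ is live, an empty $C_j$ is followed only by empty sets. Thus $C_0,\dots,C_h$ are nonempty. They are also distinct, because $C_j$ determines $C_{j+1}$, and a repetition would make the sequence periodic and never empty. There are three cases.

- *$N=2$.* No $C_j$ equals $S$, since $C_j=S$ implies $C_{j+1}=S$. The sets $C_0,\dots,C_h$ are therefore distinct singletons, and $h\le1$.
- *$N\ge3$ and $m^*\ge2$.* At most $N$ of the sets are singletons, so $2h-N\le Nm^*$. As $(N-2)(m^*-1)>0$, this gives $h<(N-1)m^*+1$.
- *$N\ge3$ and $m^*=1$.* The sets $C_1,\dots,C_h$ are disjoint, so $h\le N$. Suppose $h=N$. Then $C_j=\{i_j\}$ for $1\le j\le N$, these are all the modes, and the only successor of $i_{j+1}$ is $i_j$. If $i_j\in C_0$ with $j<N$, then $i_{j+1}\in C_1$, contrary to disjointness. Hence $C_0=\{i_N\}=C_N$, contrary to distinctness.

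This proves (11).

*Step 3: the entropy with the current mode.* Restrict the channel to $S$, normalizing the rows of its transition matrix. Since $C_{h+1}=\emptyset$, the restricted channel has horizon $(h,\delta)$ for some $\delta>0$. Lemma 2 applies with $\kappa=\min_{i\in S}\sum_{j\in S}p_{ij}>0$. By Proposition 2(a), a plant that is 0-stabilizable over the original channel has at most $h$ eigenvalues of modulus above

$$R_0=\max\Big\{4,\frac{2^{h+1}}{\kappa\sqrt\delta}\Big\}.$$

The original channel is ergodic, and it has a mode with $\hat\nu_i<1$ because $m^*<\infty$. It therefore has some horizon $(h_0,\delta_0)$. By Proposition 2(b), the eigenvalues of modulus at most $R_0$ contribute at most

$$c=h_0\log(4R_0)+\log(1/\delta_0)$$

to the entropy. Hence $H_0(R)\le h\log R+c$, and (11) gives the required bound. ∎

*Proof of Theorem 4.* Fix a finite $R\ge4$. Form a channel $\mathcal K$ by adding to $\mathcal J_n$ a mode $\mathsf f$ that loses every packet and is never entered from the other modes. This mode repeats with probability $1/(4R^2)$ and otherwise moves to $\mathsf w_1$.

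The channel $\mathcal K$ has horizon $(n,1/4)$. Only the initial mode $\mathsf f$ needs checking. From it, with probability at least $1/4$, the chain moves to $\mathsf w_1$ and then to $\mathsf s_n$. The packet at time $n+1$ is then lost.

As in the proof of Theorem 2, choose a plant of the form (4) with $\rho(A)\le R$ and $H(A)\ge n\log R-1$. The gains of Theorem 1, with $F_{\mathsf f}=0$, achieve (3) over $\mathcal K$. Indeed, the initial stay in $\mathsf f$ has finite expected cost and ends at a state with finite second moment, because $\rho(A)^2/(4R^2)<1$. The state then vanishes in bounded time.

By continuity, every channel sufficiently close to $\mathcal K$ has three properties:

1. the same gains stabilize this plant with the current mode;
2. the channel has horizon $(n,1/8)$;
3. the hypotheses of Lemma 2 hold with $(\tilde P,\tilde\nu)=\mathcal K$ and $\kappa=1/2$.

Such channels include a nonempty open set with all probabilities in $(0,1)$. Fix a channel in this set. Property 1 gives $H_0(\infty)\ge n\log R-1$, and Theorem 3(i) gives $H_1(\infty)>0$.

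Let $(A_1,B_1)$ be 1-stabilizable over this channel. By Lemma 2, $(A_1/2,B_1/2)$ is 1-stabilizable over $\mathcal K$, and hence over $\mathcal J_n$. Considering the paths that stay in $\mathsf f$ gives $\rho(A_1)<4R$. By Theorem 2, at most one eigenvalue of $A_1$ has modulus above $16$. By property 2 and Proposition 2(b), the eigenvalues of modulus at most $16$ contribute at most $\log(8\cdot64^n)$ to the entropy. Therefore

$$\frac{H_0(\infty)}{H_1(\infty)}\ge\frac{n\log R-1}{\log(32R)+n\log64}.$$

The right side exceeds $n-\varepsilon$ when $R$ is large. ∎

*Proof of Corollary 1.* Apply Theorem 1 to $(A,B)$ to obtain the gains $F_i$, and to $(A',L')$ to obtain the gains $M_i'$. The error $e_k=x_k-\tilde x_k$ obeys

$$e_{k+1}=(A+\gamma_kM_{\eta_k}L)e_k.$$

Read backwards, a path of the sensing channel is a path of $\mathcal J_n$. The transpose of a product of $n^2$ consecutive error matrices is therefore a closed-loop product for $(A',L')$ over $n^2$ steps of $\mathcal J_n$. It vanishes by Theorem 1. Hence $e_k=0$ for $k\ge n^2$. From then on $u_k=F_{\theta_k}x_k$, so $x_k=0$ for $k\ge2n^2$. This proves (i).

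For (ii), the inequality $H(A)\ge\log|\beta|$ shows that (5) fails. Thus $(A,B)$ is not 1-stabilizable. Since the sensing channel is independent of the actuation channel, Proposition 1 excludes every controller with delayed mode information. ∎
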